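# A Short Proof of the Lower Bound for Summary Statistic Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of releasing a data distribution while hiding one of its summary statistics. Lin, Wang, Sekar, and Fanti proved a lower bound on the worst-case distortion of any mechanism that keeps such a statistic hard to guess. We give a simpler proof of their theorem, with the same constant and the same strict inequality. It uses one explicit estimate of the secret, which is the same for every mechanism, and one union bound. It needs no posterior distributions, no exchange of supremum and expectation, and no analysis of the mechanism's preimages. The same argument also bounds the expected distortion.

## I. Introduction

A shared dataset can expose aggregate quantities, such as a company's mean traffic, that its owner regards as confidential. *Summary statistic privacy* [1] models this concern. A data holder perturbs a distribution before releasing it, and an attacker tries to recover a secret statistic of the original to within a tolerance $\epsilon$ (definitions are in §III).

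The main theorem of [1] gives the price of defeating this attacker. If no attacker succeeds with probability above $T$, then the distortion exceeds $(\lceil 1/T\rceil-1)\cdot2\gamma\epsilon$. The constant $\gamma$ compares distances between distributions with distances between their secrets.

The proof in [1] studies what the attacker can infer from each output of the mechanism. We start instead from the observation that $1/(2\gamma)$ is the Lipschitz constant of the secret on the support of the prior. If the released distribution lies in that support, its own secret is already a good estimate of the true one. If it does not, a Lipschitz extension of the secret does the same job. In neither case does the attacker need to know how the release was produced.

### A. Contributions

- **A simpler proof (§IV):** We prove [1, Theorem 1] in full from the triangle inequality and an unconditional union bound. Its reverse form, [1, Theorem 2], follows from the same displayed inequality (Appendix A).
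- **Expected distortion (§IV):** That inequality bounds the probability of a large distortion. Summing it gives a lower bound on expected distortion, which the worst-case theorem does not provide.
- **Examples (§V):** We check that the bound is tight and show why the secret has to be extended.

## II. Related Work

Two lines of work are relevant: bounds for guessing attackers, and Lipschitz extensions.

### A. Bounds for Guessing Attackers

**Summary statistic privacy.** The closest work is the original proof of Lin *et al.* [1, §IV], which has five steps:

1. Condition on the output, and exchange the supremum over attackers with the expectation over outputs.
2. Select an output at which the best posterior success probability is at most $T$.
3. Take the infimum and supremum of the secret over the preimage of that output.
4. Cover the resulting range with intervals of length $2\epsilon$, one per attacker, to show that it is long.
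5. Apply the triangle inequality to pairs of points in the preimage.

Appendix A of [1] runs the argument in reverse, still using the conditioning, the exchange, and the preimages. We know of no simpler proof than these two.

We keep the covering by equally spaced guesses, which we take from [1], and we also use the triangle inequality once. Steps 1–3 are replaced by a single formula. This also removes the measurable choice of near-optimal guesses that is implicit in Step 1.

**Later frameworks.** Wang *et al.* [2] extend the model to several secrets; we have not been able to compare our argument with their proofs. Statistic maximal leakage [3] replaces the privacy metric with a prior-independent one.

**Lists and single guesses.** Secrecy has been measured both by the best entry in a list of guesses [4] and by the success probability of one guess [5]. The covering step passes from the first notion to the second. In probability theory, it is the familiar subadditivity of Lévy's concentration function.

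### B. Lipschitz Extensions

**McShane's formula.** Our estimate, Eq. (4), is McShane's classical extension of a real-valued Lipschitz function [6]. We prove the one property of it that we need.

**Differential privacy.** Lipschitz extensions are an established tool for *designing* private mechanisms [7]–[9]. Here the extension is used by the attacker. Our contribution is this application of the formula to the theorem of [1].

## III. Problem Formulation

We use the model of [1]. The family, secret, and mechanism below are Borel measurable.

**Original data.** Each parameter $a$ in a Borel subset of $\mathbb R^q$ specifies a distribution $\omega_{X_a}$ on $\mathbb R$. The true parameter $\theta$ is drawn from an arbitrary prior $\omega_\Theta$, whose support we denote by $S$. We write $d(a,b)$ for the Wasserstein-1 distance between $\omega_{X_a}$ and $\omega_{X_b}$. As usual with this distance, we take the distributions to have finite means. Appendix B-B shows that even this is unnecessary.

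**Statistical secret.** The secret is a real number $g(\theta)$ determined by the distribution. Thus $d(a,b)=0$ implies $g(a)=g(b)$.

**Data release mechanism.** The released parameter is $\theta'=\mathcal M_g(\theta,z)$, where $z\sim\omega_Z$ is the data holder's private randomness. It may lie outside $S$.

**Privacy metric.** An attacker $\hat g$ maps $\theta'$ to a guess, possibly at random. For a tolerance $\epsilon$, let

$$
\Pi_{\epsilon,\omega_\Theta}\triangleq\sup_{\hat g}\ \mathbb P\big(|\hat g(\theta')-g(\theta)|\le\epsilon\big). \tag{1}
$$

**Distortion metric.** The distortion is

$$
\Delta\triangleq\sup_{a\in S,\ z\in\operatorname{Supp}(\omega_Z)} d\big(a,\mathcal M_g(a,z)\big). \tag{2}
$$

We use only the fact that $d(\theta,\theta')\le\Delta$ almost surely.

## IV. General Lower Bound on Privacy-Distortion Tradeoffs

**Theorem 1** (Privacy-distortion lower bound [1, Theorem 1]). *Let*

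$$
\gamma\triangleq\inf_{a,b\in S:\ g(a)\ne g(b)}\ \frac{d(a,b)}{2\,|g(a)-g(b)|}. \tag{3}
$$

*If $T\in(0,1)$ and $\Pi_{\epsilon,\omega_\Theta}\le T$, then*

$$
\Delta>\left(\left\lceil \frac1T\right\rceil-1\right)\cdot2\gamma\epsilon .
$$

The idea is that a distortion of at most $2\gamma\epsilon N$ lets the attacker locate the secret to within $N\epsilon$. One of $N$ guesses is then correct.

*Proof.* Since no attacker always succeeds, $g$ is not constant on $S$, so $\gamma<\infty$. For the same reason $\Delta>0$, as otherwise the guess $g(\theta')$ would be exact. This settles the case $\gamma=0$.

For $\gamma>0$, define the estimate

$$
h(y)\triangleq\inf_{a\in S}\left\{g(a)+\frac{d(a,y)}{2\gamma}\right\}. \tag{4}
$$

For every $\theta\in S$ and every parameter $y$,

$$
|g(\theta)-h(y)|\le\frac{d(\theta,y)}{2\gamma}. \tag{5}
$$

The upper bound on $h(y)$ comes from taking $a=\theta$. The lower bound holds because, for each $a\in S$, Eq. (3) gives $2\gamma\,(g(\theta)-g(a))\le d(\theta,a)\le d(\theta,y)+d(a,y)$.

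For an integer $N\ge1$, split $[-N\epsilon,N\epsilon]$ into $N$ intervals of length $2\epsilon$, with midpoints $c_1,\dots,c_N$. Each $h+c_i$ is an attacker, so Eqs. (5) and (1) give

$$
\mathbb P\big(d(\theta,\theta')\le2\gamma\epsilon N\big)
\ \le\ \sum_{i=1}^N\mathbb P\big(|g(\theta)-h(\theta')-c_i|\le\epsilon\big)
\ \le\ N\,\Pi_{\epsilon,\omega_\Theta}. \tag{6}
$$

For $N=\lceil1/T\rceil-1$, the right side is at most $NT<1$. Hence $d(\theta,\theta')>2\gamma\epsilon N$ with positive probability, and so $\Delta>2\gamma\epsilon N$. ∎

Eq. (6) holds for every $N\ge1$ and does not involve $\Delta$. It therefore also constrains mechanisms that add unbounded noise, for which $\Delta=\infty$ and Theorem 1 is uninformative.

**Corollary 1** (Lower bound on expected distortion). *Under the hypotheses of Theorem 1,*

$$
\mathbb E\,d(\theta,\theta')\ge\left(\frac1T-1\right)\gamma\epsilon .
$$

Appendix B-A contains the calculation.

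## V. Case Studies

The two examples below illustrate the proof and are not needed for it. In both, $\epsilon>0$.

### A. Secret = Mean

Let $\omega_{X_a}=\mathcal N(a,1)$ and $g(a)=a$. Then $d(a,b)=|a-b|$ and $\gamma=1/2$.

**Worst-case distortion.** Take the uniform prior on $k=\lceil1/T\rceil$ equally spaced points with spacing $2\epsilon+\delta$, where $\delta>0$. Let the mechanism always release the midpoint of their range. A guess is within $\epsilon$ of at most one point, so $\Pi_{\epsilon,\omega_\Theta}=1/k\le T$. The distortion is $(k-1)(\epsilon+\delta/2)$. Letting $\delta\to0$ shows that Theorem 1 is tight for every $T$.

**Expected distortion.** Take instead a uniform prior on an interval divided into bins of length $s>2\epsilon$. The quantization mechanism of [1] releases the midpoint of the bin containing $\theta$. Its privacy is $T=2\epsilon/s$, and its expected distortion is $s/4=\epsilon/(2T)$. By Corollary 1, no equally private mechanism improves on this by more than $\epsilon/2$.

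### B. Secret = Quantiles

In general, $h$ cannot be replaced by $g$ in Eq. (5). Consider Gaussians with mean $\mu$ and standard deviation $\sigma$, and a prior with support $S=\mathbb R\times\{1\}$. Let the secret be the $0.95$-quantile, $g(\mu,\sigma)=\mu+Q\sigma$, where $Q\approx1.645$. Again $\gamma=1/2$.

For $t>0$, releasing $(\mu,1+t)$ in place of $(\mu,1)$ moves the distribution by $t\sqrt{2/\pi}$. It moves the quantile by the larger amount $Qt$, so $g$ violates Eq. (5). The extension ignores this perturbation. With $W$ a standard Gaussian,

$$
h(\mu',\sigma')=\inf_{\mu\in\mathbb R}\big\{\mu+Q+\mathbb E\,|\mu'-\mu+(\sigma'-1)W|\big\}=\mu'+Q .
$$

Here the expectation is at least $\mu'-\mu$, and the difference tends to zero as $\mu\to-\infty$.

## VI. Discussion and Future Work

**The attacker's knowledge.** The threat model of [1] gives the attacker both the prior and the mechanism. The attackers $h+c_i$ use only the support of the prior, and do not use the mechanism at all. Keeping the mechanism confidential therefore does not circumvent the bound.

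**Several secrets.** Eq. (4) can be applied to each coordinate of a vector-valued secret. If errors are measured in $\ell_1$ or $\ell_2$, however, an extension with the same Lipschitz constant need not exist [9]. It would be interesting to know how this affects the optimal tradeoff.

## Appendix A: The Alternative Formulation

**Theorem 2** (Lower bound under a distortion budget [1, Theorem 2]). *Let $0<\gamma<\infty$ and $\epsilon,B>0$. If $\Delta\le B$, then $\Pi_{\epsilon,\omega_\Theta}\ge\lceil B/(2\gamma\epsilon)\rceil^{-1}$.*

*Proof.* The derivation of Eq. (6) needs only $0<\gamma<\infty$. For $N=\lceil B/(2\gamma\epsilon)\rceil$, its left side equals $1$. ∎

## Appendix B: Remaining Details

### A. Proof of Corollary 1

We may assume $\gamma\epsilon>0$. Let $M=\lceil1/T\rceil-1$ and $r=1/T-M\in(0,1]$. Every $x\ge0$ satisfies $x\ge\sum_{N=1}^M\mathbb I(x>N)$. Applying this to $x=d(\theta,\theta')/(2\gamma\epsilon)$ and using Eq. (6),

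$$
\mathbb E\,d(\theta,\theta')\ \ge\ 2\gamma\epsilon\sum_{N=1}^M(1-NT)
\ =\ \gamma\epsilon\left(\frac1T-1+Tr(1-r)\right)
\ \ge\ \gamma\epsilon\left(\frac1T-1\right).\qquad∎
$$

### B. Measurability of the Estimate

Measurability of attackers is left implicit in [1]. We record the routine check for $h$. Writing $F_a$ for the CDF of $\omega_{X_a}$, the function $d(a,y)=\int|F_a(x)-F_y(x)|\,dx$ is jointly Borel.

**Finite means.** Distributions with finite mean form a separable space under the Wasserstein-1 distance. The expression inside the infimum in Eq. (4) is $d$-continuous in $a\in S$. The infimum can therefore be taken over a fixed countable $d$-dense subset of $S$, so $h$ is Borel. It is finite by Eq. (5).

**Arbitrary distributions.** Now $d$ may be infinite. Set $h(y)=0$ when $y$ is at infinite distance from every point of $S$, in which case Eq. (5) is trivial. For all other $y$, the proof of Eq. (5) is unchanged and shows that $h(y)$ is finite.

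The set where the infimum in Eq. (4) is less than $t$ is the projection of the Borel set $\{(a,y):a\in S,\ g(a)+d(a,y)/(2\gamma)<t\}$. Projections of Borel sets in Euclidean space are measurable for the completion of every Borel probability measure [10, Theorem 21.10]. Thus $h(\theta')$ almost surely equals a Borel function of $\theta'$, and Eq. (6) holds as before.
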